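# Riemannian radial distributions on irreducible noncompact symmetric spaces: Sample complexity and the least favorable noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ bounds for the location of a Riemannian radial distribution hide their dependence on the manifold and on the noise. We determine this dependence in dimension $m\ge3$, on $\mathbb R^m$ and on every irreducible symmetric space of noncompact type. Let such a space have rank $q$ and minimum sectional curvature $-1$, and let the density be proportional to $e^{-\phi(d(x,\alpha))}$ with $\phi$ known and nondecreasing. For every $\epsilon\le1$, the number of samples needed to locate $\alpha$ within $\epsilon$ with probability $2/3$ is, up to universal constant factors, the reciprocal of
$$
\frac{\epsilon^2}{q}+\mathbb E\frac{\epsilon^2}{\epsilon^2+R^2}+\frac1m\,\mathbb E\min\Big\{1,\ \phi\Big(R+\frac{\epsilon}{\sqrt m}\Big)-\phi(R)\Big\}^2 .
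$$
Here $R$ is the distance from a sample to $\alpha$, and the first term is absent on $\mathbb R^m$. No smoothness, moment or bounded-parameter condition is needed.

The first term does not involve the noise. We explain it by showing that harmonic measure on the Furstenberg boundary is the least favorable isotropic noise, exactly and at every sample size, for bounded parameter sets and bounded losses. One estimator, which does not know the noise, attains any accuracy $\epsilon\le1$ from $O(q/\epsilon^2)$ samples under every isotropic law. The asymptotic minimax constant is determined by the dimension and the volume entropy.

## 1 Introduction

Hyperbolic embeddings and covariance matrices are common examples of data with values in a noncompact symmetric space $\mathcal M$. A basic noise model on such a space is the Riemannian Gaussian distribution (Said et al., 2018). Chen (2024) placed it in the larger family of Riemannian radial distributions,
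$$
f(x;\alpha,\phi)\propto e^{-\phi(d(x,\alpha))},\qquad x\in\mathcal M .
$$
Under regularity conditions on the profile $\phi$, and for bounded parameter sets, that paper shows that the maximum likelihood estimator (MLE) of $\alpha$ has the optimal root-$n$ rate up to a logarithm. Its constants depend on $\mathcal M$ and $\phi$ in an unspecified way. It finds the dependence on the dimension for von Mises–Fisher distributions, and leaves open the model complexity of general radial distributions.

The effect of geometry lies in these constants, and general tools do not reveal it. Finite-sample bounds for Fréchet means in nonpositive curvature have the Euclidean form $\mathbb ER^2/n$ (Le Gouic et al., 2023; Brunel and Serres, 2025; Boukhateb et al., 2026), although the expansion of Pennec (2019) shows that negative curvature improves on it. Bounds that are optimal for each individual density have been studied on the real line. They hold up to logarithms for unimodal densities (Compton and Valiant, 2025), and up to constants for symmetric log-concave densities (Wang and Gao, 2026).

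We solve the model complexity problem in dimension $m\ge3$, for Euclidean spaces and irreducible symmetric spaces of noncompact type, at every accuracy up to the curvature radius. Theorem 3.2 expresses the sample complexity through the formula in the abstract. Its constants depend on neither the space, the profile nor the accuracy. The three terms are three sources of information.

- **Curvature** contributes $\epsilon^2/q$ per sample, however dispersed the noise is. The worst-case complexity is therefore governed by the rank. It is independent of the dimension on hyperbolic spaces, and it is of order $p$, rather than $p^2$, for $p\times p$ covariance matrices of unit determinant.
- **Proximity** contributes $\epsilon^2/(\epsilon^2+R^2)$ for a sample at distance $R$. Rare accurate samples can dominate this term. They can be exploited without a logarithmic loss, although they are not labeled.
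- **Sharpness** of the profile contributes a one-dimensional modulus of continuity at the scale $\epsilon/\sqrt m$. This term covers smooth and discontinuous profiles alike.

The curvature term reflects an exact statement that goes beyond radial distributions. Any isotropic observation can be converted into a random point at infinity whose law depends on $\alpha$ alone. This gives an estimator with a distribution-free error (Theorem 4.2). Radial distributions can be as uninformative as this boundary model, so it gives the exact worst-case risk for bounded parameter sets and losses (Theorem 4.3). Among simply connected symmetric spaces, a sample bound that is uniform in the profile exists precisely for those of noncompact type (Corollary 4.4).

Several ingredients are classical. The mean value property of harmonic measure goes back at least to Furstenberg (1963). Our boundary estimator is the barycenter of Douady and Earle (1986), Besson et al. (1995) and Connell and Farb (2003), applied to simulated points. Flüge and Ruh (2006) relate such barycenters to maximum likelihood, and Itoh and Shishido (2008) study the Fisher metric of the Poisson kernel. The closest statistical analogue is the distribution-free scatter estimator of Tyler (1987). As in its analysis by Franks and Moitra (2020), we use strong geodesic convexity near the truth.

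### 1.1 Organization

Section 2 collects geometric and statistical tools. Section 3 states the main theorem and computes the Hellinger distance. Section 4 treats the least favorable noise. Sections 5 and 6 prove the upper and lower bounds of the main theorem. Section 7 evaluates it for standard profiles, and Section 8 concludes. The geometric lemmas are proved in the Appendix.

Throughout, $c,C>0$ are universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only universal constants. Estimators may be randomized.

## 2 Preliminary

### 2.1 Symmetric spaces

We refer to Helgason (2001) for the standard facts in this subsection.

**Condition A.** The space $\mathcal M$ has dimension $m\ge2$. It is either $\mathbb R^m$, or an irreducible symmetric space $G/K$ of noncompact type and rank $q$, scaled so that its minimum sectional curvature is $-1$. We call the latter the *curved case*.

In the curved case, let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at an origin $o$, so that $\mathfrak p=T_o\mathcal M$. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, with positive chamber $\mathfrak a^+$. Positive roots are denoted by $\gamma$ and their multiplicities by $m_\gamma$. Our scaling means that the longest root has length one. Define $\lambda$, $\rho$ and $h$ by
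$$
\mathrm{Ric}=-\lambda g^{\mathcal M},\qquad 2\rho=\sum_{\gamma>0}m_\gamma\gamma,\qquad h=2|\rho| .
$$
The number $h$ is the volume entropy.

For a tangent vector $v$, let $L_v$ be the nonnegative square root of minus the Jacobi operator of $v$. For $v\in\mathfrak a$, its eigenvalues are $|\langle\gamma,v\rangle|$ with multiplicities $m_\gamma$, together with $q$ zeros. Thus
$$
|L_vw|=|L_wv|\le|v||w|,\qquad \operatorname{tr}L_v^2=\lambda|v|^2,\qquad \operatorname{tr}L_v\le h|v| .\tag{2.1}
$$
The map $v\mapsto L_v$ is invariant under parallel transport. On $\mathbb R^m$ we take $K=O(m)$, $L_v=0$ and $\lambda=h=0$, and we formally set $q=\infty$.

For a unit vector $u$, the Jacobian of the exponential map at $ru$ is $\det(\sinh(rL_u)/(rL_u))$. If $x=\mathrm{Exp}_y(ru)$, the function $d(\cdot,x)$ has gradient $-u$ at $y$ and Hessian $\mathsf H=L_u\coth(rL_u)-uu^\top/r$. In particular,
$$
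\mathsf H\succeq0,\qquad |\mathsf Hv|\le |v|/r+|L_uv| .\tag{2.2}
$$
The maps $\mathrm{Log}_y$ are $1$-Lipschitz.

A law is *isotropic about* $\alpha$ if it is invariant under the stabilizer $K_\alpha$ of $\alpha$. Write a sample from such a law as $\mathrm{Exp}_\alpha(RU)$ with $|U|=1$. Since $K$ acts irreducibly on $\mathfrak p$, for $R>0$ we have
$$
\mathbb E[U\mid R]=0,\qquad \mathbb E[UU^\top\mid R]=\frac{I}{m},\qquad \mathbb E[L_U^2\mid R]=\frac{\lambda I}{m}.\tag{2.3}
$$

Let $A(r)$ be the area of a sphere of radius $r$, and put
$$
b(r)=\frac mr+\sqrt{m\lambda}.
$$
The next four lemmas hold under Condition A.

**Lemma 2.1.** *We have $m/(8q)\le\lambda\le m/q$ and $m\lambda/4\le h^2\le m\lambda$. Moreover, $A(r)/r^{m-1}$ is nondecreasing, and*
$$
\frac{b(r)}{16}\le\frac{A'(r)}{A(r)}\le\frac{m-1}{r}+h\le b(r).
$$

**Lemma 2.2.** *Let $\mathrm{Exp}_o(rU)$ be uniform on a sphere of any radius $r>0$. Then $\mathbb P\big(\langle U,v\rangle\le-1/(2\sqrt m)\big)\ge c$ for every unit vector $v$.*

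**Lemma 2.3.** *If $|u|=1$, $|v|\le8$ and $r\ge2|v|$, then*
$$
d(\mathrm{Exp}_o(ru),\mathrm{Exp}_ov)-r\le-\langle u,v\rangle+C|v|\big(|v|/r+|L_uv|\big).
$$

**Lemma 2.4.** *In the curved case, $\operatorname{tr}L_{2\rho}=h^2$ and $\|L_{2\rho}\|\le2\lambda$. At most $\min\{0.9m,\,33q^2\}$ eigenvalues of $L_{2\rho}$ are smaller than $\lambda/20$.*

### 2.2 Entropy methods

The Hellinger distance is $d_h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$. We use two standard results.

**Theorem 2.5** (Le Cam, 1973; Birgé, 1983; see Polyanskiy and Wu, 2025, Section 32.2)**.** *Let $\mathcal P$ be a family of densities and let $n\eta_n^2\ge1$. Suppose that, for every $\eta\ge\eta_n$, each ball of radius $\eta$ in $(\mathcal P,d_h)$ is covered by at most $e^{n\eta_n^2}$ balls of radius $\eta/2$. Then some $\mathcal P$-valued estimator based on $n$ samples has Hellinger error at most $C\eta_n$ with probability at least $0.99$, under every member of $\mathcal P$.*

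**Theorem 2.6** (Fano's inequality; Duchi and Wainwright, 2013)**.** *Let $\alpha$ be random, and suppose that every closed ball of radius $\epsilon$ has prior probability at most $p<1$. If $\mathsf I$ is the mutual information between $\alpha$ and the data, then every estimator satisfies*
$$
\mathbb P(d(\hat\alpha,\alpha)\le\epsilon)\le\frac{\mathsf I+\log2}{\log(1/p)} .
$$

## 3 Riemannian radial distributions

### 3.1 Sample complexity

**Condition B.** The profile $\phi:[0,\infty)\to[0,\infty]$ is nondecreasing, and $Z=\int_0^\infty e^{-\phi}A\,dr$ is positive and finite.

Write $f(r)=e^{-\phi(r)}/Z$. Let $P_\alpha$ have density $f_\alpha(x)=f(d(x,\alpha))$, and let $R$ be the distance from a sample of $P_\alpha$ to $\alpha$.

**Definition 3.1.** The sample complexity $N_\phi(\epsilon)$ is the least $n\ge1$ for which some estimator, which may depend on $\phi$ and $\epsilon$, satisfies
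$$
P_\alpha^n\big(d(\hat\alpha,\alpha)\le\epsilon\big)\ge2/3\qquad\text{for all }\alpha\in\mathcal M .
$$

Define
$$
\Omega(\epsilon)=\mathbb E\frac{\epsilon^2}{\epsilon^2+R^2},\qquad
\Psi(t)=\int_0^\infty\Big(\sqrt{f(r)}-\sqrt{f(r+t)}\Big)^2A(r)\,dr .
$$
Since $1-e^{-x/2}\asymp\min\{1,x\}$ for $x\geq0$, we have $\Psi(t)\asymp\mathbb E\min\{1,\phi(R+t)-\phi(R)\}^2$.

**Theorem 3.2.** *Assume Conditions A and B, and let $m\ge3$. For every $0<\epsilon\le1$,*
$$
N_\phi(\epsilon)\asymp\frac1{\mathcal I(\epsilon)},\qquad\text{where}\quad
\mathcal I(\epsilon)=\frac{\epsilon^2}{q}+\Omega(\epsilon)+\frac1m\Psi\Big(\frac{\epsilon}{\sqrt m}\Big).
$$

On $\mathbb R^m$, scaling extends the theorem to all $\epsilon>0$. The proof occupies Sections 5 and 6.

Both $\Omega$ and $\Psi$ are nondecreasing and at most one. For every integer $j\ge1$,
$$
\Psi(jt)\le j^2\Psi(t),\qquad \Omega(j\epsilon)\le j^2\Omega(\epsilon),\qquad \mathcal I(j\epsilon)\le j^2\mathcal I(\epsilon).\tag{3.1}
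$$
The first inequality follows from the triangle inequality in $L^2(A\,dr)$, because $A$ is increasing.

### 3.2 The Hellinger distance

In higher rank, the Hellinger distance between $P_\alpha$ and $P_{\alpha'}$ may depend on the direction from $\alpha$ to $\alpha'$. The next result shows that the direction matters only by a universal factor.

**Proposition 3.3.** *Under Conditions A and B, for all $\alpha,\alpha'\in\mathcal M$,*
$$
c\,\Psi\Big(\frac{d(\alpha,\alpha')}{\sqrt m}\Big)\le d_h^2(f_\alpha,f_{\alpha'})\le9\,\Psi\Big(\frac{d(\alpha,\alpha')}{\sqrt m}\Big).
$$

*Proof.* Take $\alpha=o$ and $\alpha'=\mathrm{Exp}_o(\delta v)$ with $|v|=1$. Put $t=\delta/\sqrt m$ and $g=\sqrt f$.

For $x=\mathrm{Exp}_o(rU)$, convexity gives $d(x,\alpha')\ge r-\delta\langle U,v\rangle$. By Lemma 2.2, this is at least $r+t/2$ on a fraction $c$ of every sphere. As $g$ is nonincreasing, $d_h^2\ge c\Psi(t/2)\ge c\Psi(t)/4$.

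For the upper bound, use the Steklov average $g_t(r)=t^{-1}\int_0^tg(r+s)\,ds$, viewed as a radial function on $\mathcal M$. It satisfies
$$
\|g-g_t\|_{L^2}^2\le\Psi(t),\qquad \|g_t'\|_{L^2}^2=\Psi(t)/t^2 .
$$
The derivative of $g_t$ along the flow of transvections $\exp(sv)$ is $g_t'(r)\langle U,v\rangle$. By (2.3), it has squared norm $\Psi(t)/(mt^2)=\Psi(t)/\delta^2$. The flow preserves volume, so in time $\delta$ it moves $g_t$ by at most $\Psi(t)^{1/2}$ in $L^2$. The triangle inequality gives $d_h\le3\Psi(t)^{1/2}$. ∎

**Remark 3.4.** The third term of $\mathcal I$ corresponds to the familiar rule $n\,d_h^2\asymp m$. This rule can be wrong by a factor $m$. On $\mathbb R^m$, mix the uniform laws on balls of radii $\epsilon$ and $D$, with weights $p$ and $1-p$. For large $D$ we have $\Omega(\epsilon)\asymp\Psi(\epsilon/\sqrt m)\asymp p$. The rule predicts $m/p$ samples, whereas Theorem 3.2 gives $1/p$.

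**Remark 3.5.** The assumption $m\ge3$ cannot be dropped. For a fixed Gaussian law on the Euclidean or hyperbolic plane, $\Omega(\epsilon)$ is of order $\epsilon^2\log(1/\epsilon)$. Proposition 3.3 and a two-point test show that order $\epsilon^{-2}$ samples are still needed.

## 4 The least favorable noise

In this section $\mathcal M$ is curved, except in Corollary 4.4. The noise is isotropic, but it need not be radial or have a density.

### 4.1 The boundary model

Let $\mathcal F$ be the Furstenberg boundary, that is, the set of Weyl chambers at infinity. Each $K_x$ acts transitively on $\mathcal F$, so there is a unique $K_x$-invariant probability measure $\nu_x$ on $\mathcal F$.If $\xi$ is the image of the positive chamber under $k\in K$, let $B_\xi$ be the Busemann function of the ray from $o$ in direction $\mathrm{Ad}(k)\rho/|\rho|$, with $B_\xi(o)=0$. Changing $o$ adds a constant to $B_\xi$. The function $B_\xi$ is convex and analytic. Its gradient is $-u$ and its Hessian is $L_u$, where $u$ is a unit vector and $hL_u$ is orthogonally conjugate to $L_{2\rho}$. The Poisson kernel is (Helgason, 2000, Chapter I, §5)
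$$
\frac{d\nu_x}{d\nu_o}(\xi)=e^{-hB_\xi(x)} .\tag{4.1}
$$

Put $D(x,y)=\operatorname{tr}L_{\mathrm{Log}_xy}$. The convexity theorem of Kostant (1973) gives
$$
h\big(B_\xi(x)-B_\xi(y)\big)\le D(x,y),\tag{4.2}
$$
with equality when $y$ lies in the closed chamber from $x$ to $\xi$.

**Lemma 4.1.** *Let $X$ be isotropic about $\alpha$. Given $X$, draw $\xi$ from $\nu_X$. Then $\xi$ has law $\nu_\alpha$.*

*Proof.* The map $x\mapsto\nu_x$ is equivariant, so the law of $\xi$ is $K_\alpha$-invariant. ∎

### 4.2 Estimation under arbitrary isotropic noise

Given $x_1,\dots,x_n$, draw $\xi_i\sim\nu_{x_i}$ independently, and put $\Lambda=h\sum_iB_{\xi_i}$. Define
$$
\hat\alpha^{\partial}=\operatorname*{argmin}_{y\in\mathcal M}\Lambda(y),\qquad
\hat\alpha^{D}\in\operatorname*{argmin}_{y\in\mathcal M}\sum_{i=1}^nD(y,x_i).
$$
The first estimator is the MLE in the boundary model. We count its error as infinite if $\Lambda$ has no unique minimizer. The second is deterministic. For covariance matrices, $D(y,x)$ is proportional to $\sum_{j<k}|\log s_j-\log s_k|$, where the $s_j$ are the eigenvalues of $y^{-1}x$.

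**Theorem 4.2.** *Assume the curved case of Condition A. Let $x_1,\dots,x_n$ be independent and isotropic about $\alpha$, with arbitrary and possibly different laws.*

1. *The law of $d(\hat\alpha^\partial,\alpha)$ depends only on $\mathcal M$ and $n$.*
2. *If $z\ge1$ and $n\ge Cqz$, each of $\hat\alpha^\partial$ and $\hat\alpha^D$ has error at most $C\sqrt{qz/n}$ with probability at least $1-2e^{-z}$.*
3. *As $n\to\infty$, the variable $n\,d^2(\hat\alpha^\partial,\alpha)$ converges in law to $(m/h^2)\chi^2_m$.*

*Proof.* Take $o=\alpha$. By Lemma 4.1, the $\xi_i$ are i.i.d. with law $\nu_o$. This proves part 1.

For part 2, let $u_i=-\nabla B_{\xi_i}(o)$, $T_i=hL_{u_i}$ and $S=h\sum_iu_i$. The $u_i$ are centered unit vectors. By the bounded differences inequality, $|S|\le h\sqrt n(1+\sqrt{2z})$ with probability at least $1-e^{-z}$.

*Convexity at $o$.* Let $\Pi_i$ be the spectral projection of $T_i$ on $[0,\lambda/20)$, and let $k$ be its rank. Irreducibility gives $\mathbb E\Pi_i=(k/m)I$. We use the method of Ahlswede and Winter (2002), subtracting the identity as in Tropp (2015, Chapter 7). Put $\theta=1/20$ and $a=e^\theta-1$. The Golden–Thompson inequality and Lemma 2.4 give
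$$
\mathbb E\operatorname{tr}\big(e^{\theta\sum_i\Pi_i}-I\big)\le m\big((1+ak/m)^n-1\big)\le nak\,e^{0.9an}.
$$
Since $0.9a<0.95\theta$ and $k\le33q^2$, Markov's inequality yields
$$
\mathbb P\Big(\big\|\textstyle\sum_i\Pi_i\big\|\ge0.95n\Big)\le Cq^2e^{-cn}\le e^{-z}.
$$
Outside this event, $\sum_i|T_iv|^2\ge cn\lambda^2$ for every unit vector $v$.

*Convexity along rays.* This step is a form of self-concordance (Hirai et al., 2023). Along $s\mapsto\mathrm{Exp}_o(sv)$, write $u_i(s)=-\nabla B_{\xi_i}$ in a parallel frame. Then $u_i'=-L_{u_i}v$. By (2.1), the function $y_i=h|L_{u_i}v|=h|L_vu_i|$ satisfies $|y_i'|\le h|u_i'|=y_i$. Hence, for $0\le s\le1$, Lemma 2.4 gives
$$
\frac{d^2}{ds^2}\Lambda(\mathrm{Exp}_o(sv))\ge\frac1{2\lambda}\sum_iy_i(s)^2\ge\frac{e^{-2}}{2\lambda}\sum_i|T_iv|^2\gtrsim n\lambda .
$$
Thus $\Lambda(\mathrm{Exp}_o(sv))\ge-s|S|+cn\lambda s^2$ on $[0,1]$. By Lemma 2.1,
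$$
\frac{|S|}{cn\lambda}\lesssim\sqrt{\frac{qz}{n}},
$$
and the left side is less than one when $n\ge Cqz$. The convex set $\{\Lambda\le0\}$ therefore lies within $C\sqrt{qz/n}$ of $o$. It contains a minimizer of $\Lambda$. The minimizer is unique, since otherwise analyticity would make $\Lambda$ constant on a complete geodesic. This proves part 2 for $\hat\alpha^\partial$.

For $\hat\alpha^D$, isotropy lets us write $x_i=\mathrm{Exp}_o(\mathrm{Ad}(k_i)a_i)$, where $a_i\in\overline{\mathfrak a^+}$ and the $k_i$ are independent Haar elements of $K$. Now let $\xi_i$ be the chamber determined by $k_i$. These are again i.i.d. with law $\nu_o$, and (4.2) gives
$$
D(y,x_i)-D(o,x_i)\ge hB_{\xi_i}(y).
$$
Hence $\hat\alpha^D$ lies in the corresponding set $\{\Lambda\le0\}$, and the same bound applies.

For part 3, $S/\sqrt n$ converges in law to $N(0,(h^2/m)I)$, and $n^{-1}\sum_iT_i\to(h^2/m)I$. The third derivatives of $B_\xi$ are bounded near $o$, uniformly in $\xi$. By part 2 we may expand the equation $\nabla\Lambda=0$ at $o$. This shows that $\sqrt n\,\mathrm{Log}_o\hat\alpha^\partial$ converges in law to $N(0,(m/h^2)I)$. ∎

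### 4.3 The exact minimax risk

Fix a bounded set $\mathcal X\subset\mathcal M$ and a measurable loss $\ell:\mathcal M^2\to[0,1]$. We compare three minimax risks over $\alpha\in\mathcal X$, each based on $n$ independent observations.

- $\mathcal R_n(\phi)$ is the risk under a known radial profile $\phi$.
- $\mathcal R_n^{\rm iso}$ is the risk under unknown isotropic laws, with the supremum also taken over those laws.
- $\mathcal R_n^\partial$ is the risk when the observations have law $\nu_\alpha$.

**Theorem 4.3.** *In the curved case of Condition A, for every $n\ge1$,*
$$
\sup_\phi\mathcal R_n(\phi)=\mathcal R_n^{\rm iso}=\mathcal R_n^\partial .
$$
*If $\mathcal X$ has nonempty interior and $\ell=\mathbf 1\{n\,d^2(\hat\alpha,\alpha)>z\}$ with $z>0$, the common value converges to $\mathbb P(m\chi_m^2>h^2z)$ as $n\to\infty$.*

*Proof.* Lemma 4.1 gives $\mathcal R_n(\phi)\le\mathcal R_n^{\rm iso}\le\mathcal R_n^\partial$. For the converse, we simulate the profile $\phi(r)=\beta r$ from the boundary model and let $\beta\downarrow h$.

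Under $P_o$, the chamber coordinate $a\in\mathfrak a^+$ of a sample has density proportional to
$$
e^{-\beta|a|}\prod_{\gamma>0}\sinh^{m_\gamma}\langle\gamma,a\rangle\le e^{-\beta|a|+\langle2\rho,a\rangle}.
$$
At $\beta=h$, the left side is integrable on bounded sets and outside every conical neighborhood of $\rho$. It is bounded below on the distant part of the unit tube around the ray through $\rho$, so its total integral diverges. Consequently $|a|\to\infty$ and $a/|a|\to\rho/|\rho|$ in probability as $\beta\downarrow h$.

Given $\xi\sim\nu_\alpha$, determined by $k\in K$, draw $a$ independently from this law and put $\tilde x=\mathrm{Exp}_o(\mathrm{Ad}(k)a)$. When $\alpha=o$, the point $\tilde x$ has law $P_o$. By (4.1), the total variation distance between the law of $\tilde x$ and $P_\alpha$ is in general at most
$$
\mathbb E_o\Big|e^{-hB_\xi(\alpha)}-e^{-\beta(d(\tilde x,\alpha)-|a|)}\Big| .
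$$
The limit defining a Busemann function is uniform in the direction and in $\alpha\in\mathcal X$, and it is continuous in the direction. By bounded convergence, the expectation tends to zero uniformly on $\mathcal X$. Applying any estimator to $n$ simulated points proves $\mathcal R_n^\partial\le\sup_\phi\mathcal R_n(\phi)$.

For the last claim, Theorem 4.2(3) gives the upper bound. The model (4.1) is smooth with Fisher information $(h^2/m)I$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the limiting risk below by that of $N(0,(m/h^2)I)$. We apply it in normal coordinates at an interior point of $\mathcal X$, using that $\mathrm{Log}$ is $1$-Lipschitz. ∎

**Corollary 4.4.** *Let $\mathcal M$ be any simply connected symmetric space of positive dimension. Then $\sup_\phi N_\phi(\epsilon)<\infty$ for every $\epsilon>0$ if and only if $\mathcal M$ is of noncompact type.*

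*Proof.* A radial law projects to an isotropic law on each irreducible factor. If all factors are of noncompact type, apply Theorem 4.2 to each of them.

Conversely, a Gaussian law with $\phi(r)=r^2/(2\sigma^2)$ is a product over the factors. Take two centers that differ only in a Euclidean or compact factor. Their laws have total variation distance tending to zero as $\sigma\to\infty$. Hence $N_\phi(\epsilon)\to\infty$ when $2\epsilon$ is less than the distance between the centers. ∎

## 5 Upper bounds

Assume the hypotheses of Theorem 3.2. Theorem 4.2 attains the first term of $\mathcal I$. We now construct estimators for the other two.

### 5.1 Estimation from nearby samples

We minimize a logarithmic loss at a decreasing sequence of scales. The resulting weights resemble inverse norm weighting (see Feng, 2026), and shrinking scales were used on the line by Liang and Yuan (2020). The key point here is that the failure probabilities telescope over the scales.

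**Proposition 5.1.** *Let $m\ge3$ and $\epsilon>0$. If $n\Omega(\epsilon)\ge C$, some estimator has error at most $\epsilon$ with probability at least $0.99$, for every $\alpha$.*

*Proof.* Put $r_j=2^j\epsilon$ and $s_j=200r_j$. Choose $J$ with $\mathbb P(R>r_J)\le0.001$, and start from $\hat\alpha_J=x_1$. For $j=J,\dots,1$, let $\hat\alpha_{j-1}$ minimize
$$
\Lambda_j(y)=\sum_{i=1}^n\log\big(s_j^2+d^2(x_i,y)\big)
$$
over the closed ball of radius $r_j$ about $\hat\alpha_j$. The estimator is $\hat\alpha_0$.

Write $x_i=\mathrm{Exp}_\alpha(R_iU_i)$. At a scale $s$, put
$$
w_i=\frac{s^2}{s^2+R_i^2},\qquad \sigma_i=\sqrt{w_i(1-w_i)},\qquad W(s)=\sum_iw_i .
$$
Call the scale *good* if
$$
\Big|\sum_i\sigma_iU_i\Big|\le10^{-4}W(s)
\quad\text{and}\quad
\Big\|\sum_i\sigma_i^2\big(U_iU_i^\top-I/m\big)\Big\|_F\le10^{-4}W(s).
$$

*One step.* Suppose that $s=s_j$ is good and $d(\hat\alpha_j,\alpha)\le r_j$. Then $\alpha$ is feasible, and every feasible point is $\mathrm{Exp}_\alpha(sv)$ with $|v|\le1/100$. Since $\mathrm{Log}_\alpha$ is $1$-Lipschitz,
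$$
\Lambda_j(\mathrm{Exp}_\alpha(sv))-\Lambda_j(\alpha)\ge\sum_i\log(1+z_i),\qquad z_i=w_i|v|^2-2\sigma_i\langle U_i,v\rangle .
$$
We have $|z_i|\le0.02$, so $\log(1+z_i)\ge z_i-0.52z_i^2$. Also $z_i^2\le4.2\sigma_i^2\langle U_i,v\rangle^2+21w_i|v|^4$. Using $\sum_i\sigma_i^2\le W(s)$ and $m\ge3$, the difference is at least
$$
W(s)\Big[\big(0.99-2.2(\tfrac13+10^{-4})\big)|v|^2-2\cdot10^{-4}|v|\Big].
$$
This is positive when $|v|>1/400$. Hence $d(\hat\alpha_{j-1},\alpha)\le s_j/400=r_{j-1}$.

*All scales.* Condition on the radii. By (2.3), both norms in the definition of a good scale have second moment at most $\sum_i\sigma_i^2$. Halving $s$ decreases $w_i$ by $3\sigma_i^2/(4-3w_i)\ge\frac34\sigma_i^2$. Chebyshev's inequality therefore gives
$$
\mathbb P(s\text{ is not good}\mid R_1,\dots,R_n)\lesssim\frac{\sum_i\sigma_i^2}{W(s)^2}\lesssim\frac1{W(s/2)}-\frac1{W(s)} .
$$
The sum over $s_1,\dots,s_J$ is at most $C/W(\epsilon)$.

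Finally, $W(\epsilon)$ has mean $n\Omega(\epsilon)$ and variance at most $n\Omega(\epsilon)$. It is at least half its mean except with probability $4/(n\Omega(\epsilon))$. The total failure probability is thus at most $0.001+C/(n\Omega(\epsilon))$. ∎

### 5.2 Entropy estimates

To apply Theorem 2.5 without losing a logarithm, we need a converse to (3.1). Monotonicity of the profile provides one, with an error that is controlled by $\Omega$. Put $\psi(\delta)=\Psi(\delta/\sqrt m)$.

**Lemma 5.2.** *If $\lambda\delta^2\le1$, then for every integer $j\ge1$,*
$$
\psi(\delta/j)\le e^2\psi(\delta)/j+5m\,\Omega(\delta).
$$

*Proof.* Put $t=\delta/\sqrt m$ and $g=\sqrt f$. For $r\ge2mt$ we have $t\,b(r/2)\le2$. Lemma 2.1 then gives $A(r-x)\ge e^{-2}A(r)$ for $0\le x\le t$.

Split $g(r)-g(r+t)$ into $j$ nonnegative increments. Its square is at least the sum of their squares. After shifting each integration variable,
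$$
\Psi(t)\ge je^{-2}\int_{2mt}^\infty\big(g(r)-g(r+t/j)\big)^2A(r)\,dr\ge je^{-2}\big(\Psi(t/j)-\mathbb P(R<2mt)\big).
$$
Finally, $\mathbb P(R<2\sqrt m\,\delta)\le(1+4m)\Omega(\delta)$. ∎

### 5.3 Proof of the upper bound in Theorem 3.2

Put $\Gamma(\delta)=\delta^2/q+\Omega(\delta)$. By Theorem 4.2 and Proposition 5.1, there is a universal $C_1$ with the following property. If $n\Gamma(\delta)\ge C_1$, and $\delta\le1$ in the curved case, then $n$ samples give error at most $\delta$ with probability at least $0.99$.

It remains to show that $2n$ samples give error at most $\epsilon$ when $n\psi(\epsilon)\ge C_2m$. Here $C_2\ge4C_1$ is a universal constant that we choose last. As $\psi\le1$, we have $n\ge C_2m$.

*Localization.* By continuity, there is $\delta_0$ with $n\Gamma(\delta_0)=C_1$. Then
$$
\lambda\delta_0^2\le m\delta_0^2/q\le C_1m/n\le1/4 .
$$
In the curved case this also gives $\delta_0\le1$. The first $n$ samples therefore produce a closed ball $\Theta$ of radius $\delta_0$ that contains $\alpha$ with probability at least $0.99$.

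*Local entropy.* Fix $\theta_0\in\Theta$ and $\eta>0$. Let
$$
E=\{\theta\in\Theta:d_h(f_\theta,f_{\theta_0})\le\eta\},\qquad \delta=\max_{\theta\in E}d(\theta,\theta_0)\le2\delta_0 .
$$
Proposition 3.3 gives $\psi(\delta)\lesssim\eta^2$, and (3.1) gives $\Omega(\delta)\le4C_1/n$. By Lemma 5.2, any two points at distance at most $\delta/j$ satisfy
$$
d_h^2\le9\psi(\delta/j)\le C\eta^2/j+180C_1m/n .
$$
For a universal $j$, this is at most $\eta^2/4$ whenever $\eta^2\ge1440C_1m/n$.

By Lemma 2.1, the volume of a ball of radius $r$ lies between its Euclidean value and $e^{hr}$ times that value. A maximal $\delta/j$-separated subset of $E$ thus has at most $(4j)^me^{2h\delta}\le e^{Cm}$ points, since $h\delta\le\sqrt m$.

*Refinement.* Theorem 2.5 now applies to $\{f_\theta:\theta\in\Theta\}$ and the remaining $n$ samples, with $\eta_n^2=Cm/n$. With overall probability at least $0.98$, its output satisfies
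$$
\psi(d(\hat\alpha,\alpha))\lesssim d_h^2(f_{\hat\alpha},f_\alpha)\lesssim m/n .
$$
The implied constants do not depend on $C_2$. For large $C_2$ we obtain $\psi(d(\hat\alpha,\alpha))<\psi(\epsilon)$, and hence $d(\hat\alpha,\alpha)<\epsilon$.

One of $\Gamma(\epsilon)$ and $\psi(\epsilon)/m$ is at least $\mathcal I(\epsilon)/2$, and $\mathcal I(\epsilon)\le3$. Therefore $N_\phi(\epsilon)\lesssim1/\mathcal I(\epsilon)$. ∎

## 6 Minimax lower bounds

The Kullback–Leibler divergence between two members of the model may be infinite. We therefore compare each of them with an auxiliary density, obtained by attaching an exponential tail wherever the profile drops steeply.

Put $\delta=8\epsilon$ and $t=\delta/\sqrt m$. Let $\alpha=\mathrm{Exp}_oV$, where $V$ is uniform on the ball of radius $\delta$ in $T_o\mathcal M$. Put $\pi_0=\mathbb P(R<2\delta)\le5\Omega(\delta)$. Let $\tilde f_\alpha$ be the density of $P_\alpha$ conditioned on $R\ge2\delta$.

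### 6.1 An information bound

**Proposition 6.1.** *Assume Conditions A and B, $\epsilon\le1$ and $\pi_0\le1/2$. There is a probability density $Q$ such that*
$$
\mathbb E\,D_{\rm KL}(\tilde f_\alpha\,\|\,Q)\lesssim m\,\mathcal I(\epsilon).
$$

*Proof.* We repeatedly use the following consequence of the definition of $\Psi$:
$$
\mathbb P\big(f(R)>4f(R+x)\big)\le4\Psi(x).\tag{6.1}
$$

*Step 1: the auxiliary density.* Put $w(s)=1/t+2b(s)$ and
$$
p(r)=\int_0^rf(s)\,w(s)\,e^{-w(s)(r-s)}\,\mathbf 1\{f(s)>4f(r)\}\,ds .
$$
Let $\bar Q(x)=f_o(x)+p(d(x,o))$, and let $Q$ be its normalization.

Lemma 2.1 gives $A(s+x)\le A(s)e^{b(s)x}$. Also $w-b\ge\max\{w/2,1/t\}$. Let $\tau$ be a standard exponential variable independent of $R$. By Tonelli's theorem, (6.1) and (3.1),
$$
\int_0^\infty pA\,dr\le2\,\mathbb P\big(f(R)>4f(R+t\tau)\big)\le8\,\mathbb E\Psi(t\tau)\le40\Psi(t).\tag{6.2}
$$

Next suppose that $f(r)>4f(r')$, so that $r'>r$. For $s\in[r-1/w(r),r]$ we have $s\ge3r/4$, $w(r)\le w(s)\le2w(r)$ and $f(s)\ge f(r)$. Keeping only this interval in the integral for $p(r')$ gives
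$$
p(r')\ge f(r)\,e^{-2-2w(r)(r'-r)} .\tag{6.3}
$$

*Step 2: reduction to the steep drops.* Since $\log x\le x-1$,
$$
D_{\rm KL}(\tilde f_\alpha\|Q)\le\int\Big(\tilde f_\alpha\log\frac{\tilde f_\alpha}{\bar Q}-\tilde f_\alpha+\bar Q\Big)
\le C\int\Big(\tilde f_\alpha^{1/2}-\bar Q^{1/2}\Big)^2+\int_{\tilde f_\alpha>8\bar Q}\tilde f_\alpha\log\frac{\tilde f_\alpha}{\bar Q}.
$$
By Proposition 3.3 and (6.2), the first term on the right is at most $C(\pi_0+\Psi(t))$.

For the second term, let $X\sim P_\alpha$, $R=d(X,\alpha)$ and $\Delta=(d(X,o)-R)_+$. Since $\tilde f_\alpha\le2f_\alpha$, its domain of integration is contained in the event
$$
\mathcal B=\{R\ge2\delta,\ f(R)>4f(R+\Delta)\}.
$$
By (6.3), its average over $\alpha$ is at most a constant times
$$
\mathbb E\big[(1+w(R)\Delta)\mathbf 1_{\mathcal B}\big].\tag{6.4}
$$

*Step 3: the size of $\Delta$.* Apply the transvection taking $\alpha$ to $o$. It sends $o$ to $\mathrm{Exp}_o(-V)$ and $X$ to $\mathrm{Exp}_o(RU)$, where $(R,U)$ is independent of $V$. For every linear map $T$, we have $\mathbb E|TV|^4\le3t^4\|T\|_F^4$. Lemma 2.3 and (2.1) therefore give, for $R\ge2\delta$,
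$$
\mathbb E[\Delta^4\mid R]^{1/4}\lesssim t+\delta^2/R+\delta t\sqrt\lambda=t\big(1+t\,b(R)\big).\tag{6.5}
$$

We split (6.4) into two cases.

- **Case 1: $t\,b(R)>1$.** Here (6.5) gives $\mathbb E[1+w(R)\Delta\mid R]\lesssim t^2b(R)^2$. The contribution is at most a constant times
$$
m\delta^2\,\mathbb E\big[R^{-2}\mathbf 1\{R\ge2\delta\}\big]+\lambda\delta^2\lesssim m\big(\Omega(\delta)+\delta^2/q\big).
$$
- **Case 2: $t\,b(R)\le1$.** Here $w(R)\le3/t$. Split according to the least integer $j\ge0$ with $\Delta\le2^jt$. By (6.5), the value $j$ has conditional probability at most $C2^{-4j}$ given $R$. On $\mathcal B$ it forces $f(R)>4f(R+2^jt)$. By (6.1) and (3.1), the contribution is at most a constant times
$$
\sum_{j\ge0}2^j\,2^{-4j}\,\Psi(2^jt)\le2\Psi(t).
$$

Altogether, the expected divergence is at most $Cm\,\mathcal I(\delta)\le64Cm\,\mathcal I(\epsilon)$. ∎

### 6.2 Proof of the lower bound in Theorem 3.2

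Suppose that $n\,\mathcal I(\epsilon)\le c_0$, where $c_0$ is a small universal constant. Then $n\pi_0\le320c_0\le0.1$. Replacing $f_\alpha$ by $\tilde f_\alpha$ thus changes the law of the data by at most $0.1$ in total variation.

In the modified model, the mutual information is at most $n\,\mathbb E D_{\rm KL}(\tilde f_\alpha\|Q)$. By Proposition 6.1, this is at most $m/2$ when $c_0$ is small. Since $\mathrm{Log}_o$ is $1$-Lipschitz, every ball of radius $\epsilon$ has prior probability at most $8^{-m}$. By Theorem 2.6, the average success probability of any estimator in the original model is at most
$$
\frac{m/2+\log2}{m\log8}+0.1<\frac23 .
$$
Hence $N_\phi(\epsilon)>c_0/\mathcal I(\epsilon)$. This completes the proof of Theorem 3.2. ∎

## 7 Model complexity for standard profiles

**Corollary 7.1.** *Assume Condition A, $m\ge3$ and $0<\epsilon\le1$.*

1. *For the Gaussian profile $\phi(r)=r^2/(2\sigma^2)$,*
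$$N_\phi(\epsilon)\asymp1+\frac{\min\{m\sigma^2,q\}}{\epsilon^2}.$$
2. *For the Laplacian profile $\phi(r)=\beta r$ with $\beta>h$,*
$$N_\phi(\epsilon)\asymp1+\frac{m^2}{\beta^2\epsilon^2}.$$
3. *For the uniform law on a ball of radius $r_0$, with $s=\min\{r_0,\sqrt q\}$,*
$$N_\phi(\epsilon)\asymp1+\min\Big\{\frac{s^2}{\epsilon^2},\ \frac{s\sqrt m}{\epsilon}\Big\}.$$

*Proof.* Because $A(r)/r^{m-1}$ is nondecreasing, $R$ stochastically dominates its Euclidean counterpart. In the three cases, $\mathbb ER^{-2}$ is therefore at most a constant times $1/(m\sigma^2)$, $\beta^2/m^2$ and $1/r_0^2$, respectively. This bounds $\Omega(\epsilon)\le\epsilon^2\mathbb ER^{-2}$ from above.

In the first two cases, the Cauchy–Schwarz inequality and integration by parts give
$$
\Psi(t)\le\frac{t^2}4\,\mathbb E\phi'(R)^2,\qquad
\mathbb E[R\phi'(R)]=1+\mathbb E\frac{RA'(R)}{A(R)}\le m+h\,\mathbb ER .
$$
Recall also that $h^2\asymp m^2/q$.

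For the Gaussian, these give $\mathbb ER^2\lesssim m\sigma^2+h^2\sigma^4$, and hence $\mathcal I(\epsilon)\lesssim\epsilon^2/\min\{m\sigma^2,q\}$. If $m\sigma^2\ge q$, the first term of $\mathcal I$ matches this bound. Otherwise $\mathbb ER^2\lesssim m\sigma^2$, so $\Omega(\epsilon)\gtrsim\min\{1,\epsilon^2/(m\sigma^2)\}$.

For the Laplacian, we get $\mathcal I(\epsilon)\lesssim\beta^2\epsilon^2/m^2$. If $\beta\le2h$, the first term matches. Otherwise $\mathbb ER\le2m/\beta$, so $\Omega(\epsilon)\gtrsim\min\{1,\beta^2\epsilon^2/m^2\}$.

For the uniform law, $\Omega(\epsilon)\asymp\min\{1,\epsilon^2/r_0^2\}$. By Lemma 2.1, the ratio $A(r_0-x)/A(r_0)$ is at most $e^{-b(r_0)x/16}$, and it is at least $e^{-2b(r_0)x}$ for $x\le r_0/2$. Thus
$$
\Psi(t)=\mathbb P(R>r_0-t)\asymp\min\{1,t\,b(r_0)\},\qquad b(r_0)\asymp m/s .
$$
Substituting in Theorem 3.2 proves all three claims. ∎

**Example 7.2.** The limiting law in Theorems 4.2 and 4.3 has mean $m^2/h^2$. On $\mathbb H^m$ this is $m^2/(m-1)^2$. On $p\times p$ covariance matrices of unit determinant, with the metric $\operatorname{tr}(\Sigma^{-1}d\Sigma)^2$, we have $m=(p-1)(p+2)/2$ and $h^2=p(p^2-1)/12$. The mean is then
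$$
\frac{3(p-1)(p+2)^2}{p(p+1)}\sim3p .
$$

## 8 Conclusion

On Euclidean spaces and irreducible symmetric spaces of noncompact type, in dimension at least three and at accuracies up to the curvature radius, the sample complexity of every radial distribution is given by one formula. Negative curvature supplies information that no isotropic noise can remove, and the boundary model measures the worst case exactly. Three questions are not settled here.

- Theorem 3.2 does not cover accuracies $1<\epsilon<\sqrt q$. This range matters only in high rank.
- Theorem 3.2 does not cover compact spaces or nonflat reducible spaces. For unrestricted covariance matrices, Theorem 4.2 applies to the unit-determinant factor. By Corollary 4.4, the full matrix admits no bound that is uniform in the noise.
- The estimators of Section 4 need no tuning. The refinement in Section 5.3 uses the profile and a family of pairwise tests, and we make no claim about its computational cost.

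## References

- Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.
- Besson, G., Courtois, G. and Gallot, S. (1995). Entropies et rigidités des espaces localement symétriques de courbure strictement négative. *Geom. Funct. Anal.* 5.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Boukhateb, Y., Brunel, V.-E. and Stromme, A. J. (2026). Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909.
- Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.
- Chen, H. (2024). Riemannian radial distributions on Riemannian symmetric spaces: Optimal rates of convergence for parameter estimation. arXiv:2405.07852.
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
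- Connell, C. and Farb, B. (2003). The degree theorem in higher rank. *J. Differential Geom.* 65.
- Douady, A. and Earle, C. J. (1986). Conformally natural extension of homeomorphisms of the circle. *Acta Math.* 157.
- Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
- Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
- Flüge, R. and Ruh, E. A. (2006). Barycenter and maximum likelihood. *Differential Geom. Appl.* 24.
- Franks, W. C. and Moitra, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*.
- Furstenberg, H. (1963). A Poisson formula for semi-simple Lie groups. *Ann. of Math.* 77.
- Helgason, S. (2000). *Groups and Geometric Analysis*. AMS.
- Helgason, S. (2001). *Differential Geometry, Lie Groups, and Symmetric Spaces*. AMS.
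- Hirai, H., Nieuwboer, H. and Walter, M. (2023). Interior-point methods on manifolds: theory and applications. *FOCS*.
- Itoh, M. and Shishido, Y. (2008). Fisher information metric and Poisson kernels. *Differential Geom. Appl.* 26.
- Kostant, B. (1973). On convexity, the Weyl group and the Iwasawa decomposition. *Ann. Sci. École Norm. Sup.* 6.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.* 25.
- Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*.
- Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.
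- Polyanskiy, Y. and Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.
- Said, S., Hajri, H., Bombrun, L. and Vemuri, B. C. (2018). Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices. *IEEE Trans. Inform. Theory* 64.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

## Appendix A: Geometric lemmas

### A.1 Proof of Lemma 2.1

The Euclidean case is immediate, so let $\mathcal M$ be curved. Taking the trace over $\mathfrak a$ in the identity $\sum_{\gamma>0}m_\gamma\langle\gamma,v\rangle^2=\lambda|v|^2$ gives
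$$
\lambda q=\sum_{\gamma>0}m_\gamma|\gamma|^2 .\tag{A.1}
$$
The root system is irreducible, so $1/4\le|\gamma|^2\le1$. Also $\sum m_\gamma=m-q\ge m/2$. This proves the bounds on $\lambda$. The Cauchy–Schwarz inequality gives $h=\operatorname{tr}L_{\rho/|\rho|}\le\sqrt{m\lambda}$.

We claim that, for $u$ uniform on the unit sphere of $\mathfrak p$,
$$
\mathbb E\operatorname{tr}L_u\ge\tfrac12\sqrt{m\lambda}.\tag{A.2}
$$
The Killing form equals $2\lambda$ times the metric on $\mathfrak p$. Give $\mathfrak k$ the inner product equal to $-1/(2\lambda)$ times the Killing form. For an orthonormal basis $(e_i)$ of $\mathfrak p$, let $E_i=\operatorname{ad}e_i:\mathfrak p\to\mathfrak k$. Then $L_v^2=E_v^\top E_v$, where $E_v=\sum_iv_iE_i$, and $\sum_iE_i^\top E_i=\lambda I$.

The operator $\sum_iE_iE_i^\top$ has trace $m\lambda$. Its norm is at most $2\lambda$, because $\sum_i|[e_i,Y]|^2\le-\operatorname{tr}_{\mathfrak g}(\operatorname{ad}Y)^2=2\lambda|Y|^2$ for $Y\in\mathfrak k$. For a standard Gaussian $v$, Wick's formula gives
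$$
\mathbb E\operatorname{tr}L_v^4=\operatorname{tr}\Big(\sum_iE_i^\top E_i\Big)^2+\operatorname{tr}\Big(\sum_iE_iE_i^\top\Big)^2+\sum_{i,j}\operatorname{tr}(E_jE_i^\top)^2\le4m\lambda^2 .
$$
Here the last sum is at most $\sum_{i,j}\|E_jE_i^\top\|_F^2=m\lambda^2$. It follows that $\mathbb E\operatorname{tr}L_u^4\le4\lambda^2/m$. Hölder's inequality gives
$$
\lambda^3\le(\mathbb E\operatorname{tr}L_u)^2\,\mathbb E\operatorname{tr}L_u^4,
$$
which proves (A.2). In particular, $h\ge\sqrt{m\lambda}/2$.

Now write $A(r)=\mathrm{vol}(\mathbb S^{m-1})\,r^{m-1}e^{\Phi(r)}$, where
$$
\Phi(r)=\log\mathbb E\exp\big(\operatorname{tr}\varphi(rL_u)\big),\qquad \varphi(x)=\log\frac{\sinh x}{x}.
$$
The function $\varphi$ is convex, with $0\le\varphi'\le1$ and $\varphi(x)\ge x/2-1$ on $[0,\infty)$. Hence $\Phi$ is convex, $\Phi(0)=0$ and $0\le\Phi'\le h$. Jensen's inequality and (A.2) give
$$
\Phi'(r)\ge\frac{\Phi(r)}r\ge\frac{\sqrt{m\lambda}}4-\frac mr .
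$$
Therefore $A'/A\ge m/(2r)+\Phi'/4\ge b/16$. The remaining claims follow from $0\le\Phi'\le h$. ∎

### A.2 Proof of Lemma 2.2

Let $\mu(r)=\mathbb E\langle U,v\rangle^4\le1$, computed on the sphere of radius $r$. Let $Y$ be the Killing field of the transvections $\exp(sv)$, and let $\varrho=d(o,\cdot)$. Since $\varrho(\exp(sv)x)=d(\mathrm{Exp}_o(-sv),x)$, we have
$$
Y\varrho=\langle U,v\rangle,\qquad Y^2\varrho=\langle\mathsf Hv,v\rangle .
$$
By (2.2) and (2.3), the root mean square of $Y^2\varrho$ on the sphere of radius $s$ is at most $1/s+\sqrt{\lambda/m}=b(s)/m$.

The field $Y$ is divergence-free. Apply the divergence theorem to $(Y\varrho)^3Y$ on the ball of radius $r$. This field is bounded near $o$, so the center contributes nothing. With the Cauchy–Schwarz inequality and Lemma 2.1, we obtain
$$
A(r)\mu(r)=3\int_{\varrho\le r}(Y\varrho)^2\,Y^2\varrho\le\frac3m\int_0^r\sqrt\mu\;b\,A\,ds\le\frac{48}m\,A(r)\sup\sqrt\mu .
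$$
Thus $\mu\le(48/m)^2$. As $\mathbb E\langle U,v\rangle^2=1/m$, the Paley–Zygmund inequality gives $\mathbb P(\langle U,v\rangle^2\ge1/(4m))\ge c$. The geodesic symmetry at $o$ shows that $U$ and $-U$ have the same law, which finishes the proof. ∎

### A.3 Proof of Lemma 2.3

For $0\le s\le1$, let $r_s\ge r/2$ be the distance from $\mathrm{Exp}_o(sv)$ to $x=\mathrm{Exp}_o(ru)$. Let $u_s$ be the unit vector pointing to $x$, written in a parallel frame. Put
$$
y(s)=2|v|/r+|L_vu_s| .
$$
By (2.1) and (2.2), $|u_s'|=|\mathsf Hv|\le y(s)$. Hence $|y'|\le|v|\,y\le8y$, and so $y(s)\le e^8y(0)$. It follows that $r_s''\le e^8|v|\,y(0)$. Since $r_0'=-\langle u,v\rangle$, Taylor's formula proves the claim. ∎

### A.4 Proof of Lemma 2.4

The nonzero eigenvalues of $L_{2\rho}$ are $\langle2\rho,\gamma\rangle$, so its trace is $|2\rho|^2=h^2$. For roots $\gamma,\gamma'$, the number $2\langle\gamma',\gamma\rangle/|\gamma|^2$ is an integer, and hence is at most its square. Therefore
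$$
\langle2\rho,\gamma\rangle\le\frac2{|\gamma|^2}\sum_{\gamma'>0}m_{\gamma'}\langle\gamma',\gamma\rangle^2=2\lambda .
$$
If $k$ eigenvalues are below $\lambda/20$, then $m\lambda/4\le h^2\le m\lambda/20+2\lambda(m-k)$. Thus $k\le0.9m$.

We also have
$$
\langle2\rho,\gamma\rangle\ge m_\gamma|\gamma|^2\ge m_\gamma/4 .\tag{A.3}
$$
Indeed, in the sum $\sum_{\gamma'>0}m_{\gamma'}\langle\gamma',\gamma\rangle$, the roots that remain positive under reflection in $\gamma$ contribute zero in total. The other roots contribute positively, and they include $\gamma$.

An irreducible root system of rank $q$ has at most $2q^2$ positive roots. By Cartan's classification (Helgason, 2001, Chapter X), all multiplicities are at most $8$, except possibly for $q$ positive roots with a common multiplicity $m_*$. The exception occurs for the noncompact Grassmannians. The kernel and the nonexceptional roots account for at most $17q^2$ eigenvalues.

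If $m_*\le16q$, the exceptional roots account for at most $16q^2$ more. If $m_*>16q$, then (A.1) gives $\lambda\le m_*+16q\le2m_*$. By (A.3), the exceptional eigenvalues are then at least $\lambda/8$, so they are not counted in $k$. In both cases $k\le33q^2$. ∎
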